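# Exact Bayesian Structure Selection for Sparse Ising Networks Can Require Nearly Quadratically Many Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian structure selection for the Ising model usually relies on the pseudolikelihood, and the full-likelihood posterior is regarded as the ideal to be approximated. We show that this ideal can be far from optimal. Consider networks of $p$ variables with degree at most $d\ge3$, bounded main effects, and nonzero associations whose magnitudes lie between a small constant and $\beta$. Nodewise pseudolikelihood is known to recover them from $O(\log p)$ observations. We analyze the exact posterior under a point-mass spike, a regular slab, a degree cap above $d$, and prior edge odds $p^{-A}$ for a large constant $A$. If $(d-1)\tanh\beta>1$, its worst-case threshold for selection consistency lies at a sample size of order $p^2/\log p$. If $(d-1)\tanh\beta<1$, then $O(p\log p)$ observations suffice. The lower bound needs no degree cap and also holds for the full-likelihood BIC and extended BIC. It arises because long-range order makes many local estimation biases add up.

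*Keywords:* Bayes factor, Ising model, phase transition, selection consistency, spike and slab

## Introduction

The Ising model describes a network of $p$ binary variables, coded here as $x\in\{-1,1\}^p$, through the distribution

$$P_\theta(x)=\frac1{Z(\theta)}\exp\Big(\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j\Big).\tag{1}$$

The $\theta_i$ are main effects and the $\theta_{ij}$ are associations. The pairs with a nonzero association form the network's structure, which is the usual target of inference.

Because $Z(\theta)$ is intractable, Marsman, Huth, Waldorp, and Ntzoufras (2022) built their spike-and-slab method on the pseudolikelihood (Besag, 1975). They studied its consistency for fixed $p$ and argued that its Bayes factors share a limit with those of the full likelihood. Other work pursues the full likelihood by simulation (Chen, Bhadra, & Chakraborty, 2024; Chen & Welling, 2012), or corrects the pseudolikelihood with the exact posterior as the reference (Arena & Marsman, 2026). The common premise is that the exact posterior would give the right answer if we could compute it.

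We examine that premise when $p$ grows. For bounded degree and associations bounded above and below, order $\log p$ observations are necessary and sufficient to recover the structure (Santhanam & Wainwright, 2012). Efficient algorithms attain this order at every fixed bound on the associations (Bresler, 2015), including $\ell_1$-constrained nodewise logistic regression followed by thresholding (Wu, Sanghavi, & Dimakis, 2019). Barber and Drton (2015) proved high-dimensional consistency of a nodewise extended BIC. We know of no corresponding determination of the sample size that the exact posterior needs.

We obtain three results for degree $d$, association bound $\beta$, and prior edge odds $p^{-A}$ with $A$ large. The first concerns networks beyond the tree uniqueness threshold, $(d-1)\tanh\beta>1$. Some of them receive vanishing posterior probability at every sample size $n$ between $C\log p$ and $cp^2/\log p$. The second is that this order is sharp: with a degree cap in the prior, the posterior is consistent for every $\beta$ once $n\log p/p^2\to\infty$. The third is that, with the same prior, $n\ge Cp\log p$ suffices below the threshold.

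The mechanism is related to the incidental parameter problem (Neyman & Scott, 1948; Sartori, 2003), in which biases from many strata accumulate in a parameter that they share. Conditions of the form $n\gg p^2$ are also familiar from normal approximations in growing dimension (Katsevich, 2023; Portnoy, 1988). In our setting no parameter is shared, and each one can be estimated from a bounded neighborhood. Long-range order takes over the role of the shared parameter. Using the phase of a large ordered graph as a single spin is an idea from computational hardness proofs (Sly, 2010). Bento and Montanari (2009) linked phase transitions to the failure of several simple selection algorithms. Here the failure occurs with exact computation and a correctly specified model.

We first specify the model and state the results. We then construct the unfavorable network and prove the lower bound, after which we prove the upper bounds. The appendices prove four lemmas.

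## Bayesian Model Specification

### The Ising Model Likelihood

Let the index $e$ range over nodes and pairs, with $T_i(x)=x_i$ and $T_{ij}(x)=x_ix_j$. A structure $\gamma$ is a set of pairs, and its *coordinates* are all nodes together with its edges. The class $\mathcal C_p(d,\alpha,\beta)$ consists of the parameters with degree at most $d$, with $|\theta_i|\le1$, and with $\alpha\le|\theta_{ij}|\le\beta$ on every edge.

The data $\mathbf X$ are $n$ independent draws from $P_{\theta^*}$. Stars mark true values, bars on statistics mark sample means, and $\delta=\theta-\theta^*$. Write

$$\ell(\theta)=n[\theta\cdot\bar T-\log Z(\theta)],\qquad m(\theta)=\mathbb E_\theta T,\qquad \Xi(\theta)=\bar T-m(\theta).$$

Then $\nabla\ell=n\Xi$ and $\nabla^2\ell=-n\operatorname{Cov}_\theta(T)$. Since $\operatorname{Var}T_e\le1$,

$$\ell(\theta+h1_e)\ge\ell(\theta)+nh\,\Xi_e(\theta)-nh^2/2,\tag{2}$$

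where $1_e$ is a coordinate vector. A bound in the other direction uses $\Phi(h)=\min(h^2,|h|)$.

**Lemma 1.** *Let $\theta,\theta'$ be supported on the coordinates of a graph of degree at most $D$, with $\|\theta\|_\infty\le b$. There is $c=c(D,b)>0$ such that*

$$\mathrm{KL}(P_\theta\|P_{\theta'})\ge c\sum_e\Phi(\theta'_e-\theta_e).$$

*In particular, the covariance matrix under $P_\theta$ of the statistics on these coordinates has all eigenvalues at least $2c$.*

### The Spike-and-Slab Prior Set-Up

Given $\gamma$, absent associations equal zero and the coordinates of $\gamma$ have independent densities $\pi_e$. Throughout, these densities are *regular*: each $\pi_e$ is even and nonincreasing on $[0,\infty)$, and $\log\pi_e$ and its first two derivatives are bounded by a fixed constant on $[-\beta-2,\beta+2]$. Normal and Cauchy densities qualify, as do their truncations to a larger interval.

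Let $M_\gamma=\int e^{\ell}\prod_e\pi_e(\theta_e)\,d\theta_e$ be the marginal likelihood. The exact posterior is $\Pi(\gamma\mid\mathbf X)\propto\Pi(\gamma)M_\gamma$. Our default structure prior is

$$\Pi(\gamma)\propto e^{-\lambda|\gamma|}\,\mathbf 1\{\gamma\text{ has degree at most }\Delta\},\tag{3}$$

with a fixed $\Delta>d$. The lower bound requires only that, for some $\lambda\ge0$,

$$\Pi(\gamma+e)\ge e^{-\lambda}\Pi(\gamma)\quad\text{whenever both ends of }e\text{ have degree at most }d\text{ in }\gamma.\tag{4}$$

Condition (4) covers (3) with or without the cap. It also covers the uniform prior ($\lambda=0$) and the uniform prior on the number of edges ($\lambda=2\log p$).

Constants $c,C>0$ may change between lines and depend only on $d,\alpha,\beta$ and the fixed bounds on the prior. Limits are taken as $p\to\infty$, with $n$ and $\lambda$ depending on $p$.

## Structure Selection Consistency

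**Theorem 1.** *Let $d\ge3$ and $(d-1)\tanh\beta>1$. There are constants $\alpha,c_0>0$ and networks $\theta^*\in\mathcal C_p(d,\alpha,\beta)$, not depending on $n$ or $\lambda$, with the following property. Suppose that (4) holds and*

$$\lambda+\log p\le c_0L,\qquad L=\min(n,\;p^2/n).$$

*Then, with probability tending to one:*

*(a) $\Pi(\gamma^*\mid\mathbf X)\le e^{-c_0L}$.*

*(b) If the slabs are supported in a fixed bounded interval, then $\Pi(|\gamma\triangle\gamma^*|\le c_0p/n\mid\mathbf X)\le e^{-c_0L}$.*

*(c) Adding some absent edge to $\gamma^*$ raises the maximized log-likelihood by more than $\lambda$.*

Part (c) covers the BIC and extended BIC. Part (b) shows that, when $n$ is a large multiple of $\log p$, posterior draws misclassify at least $cp/\log p$ pairs.

**Theorem 2.** *Fix $d,\alpha,\beta$ and use the prior (3). There are $c,C>0$ such that the following holds if $C\log p\le\lambda\le cn$. For every sequence $\theta^*\in\mathcal C_p(d,\alpha,\beta)$, we have $\Pi(\gamma^*\mid\mathbf X)\to1$ in probability under either of these conditions:*

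*(a) $n/p^{3/2}\to\infty$ and $n\lambda/p^2\to\infty$.*

*(b) $(d-1)\tanh\beta<1$ and $n\ge Cp\log p$.*

Taking $\lambda=A\log p$ gives the three results announced in the introduction. A heavier penalty cannot restore the logarithmic sample size.

**Corollary.** *Let $d\ge3$ and $(d-1)\tanh\beta>1$. For sufficiently small $\alpha$ there are networks in $\mathcal C_p(d,\alpha,\beta)$ such that, under (3) with any sequence $\lambda$, $\Pi(\gamma^*\mid\mathbf X)\to0$ in probability whenever $C\log p\le n\le p$.*

## A Network That Misleads the Exact Posterior

### Modules and Bridges

The network consists of two ordered modules joined by order $p$ small bridges. At the true parameters a bridge transmits no association between its ends, and it transmits none to first order when perturbed. At second order, estimation noise creates an association whose mean is a nonzero multiple of $1/n$. Each module has a global sign, so these errors add up to a spurious correlation of order $\min(1,p/n)$. A false edge that counteracts it gains order $L$ in log-likelihood.

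The next two lemmas supply the parts.

**Lemma 2 (module).** *Let $d\ge3$ and $(d-1)\tanh\beta>1$. For all large even $N$ there is a graph of degree at most $d$, on at most $(d+1)N$ nodes, with $N$ core nodes and at most $dN/2$ ports. Each port is a leaf attached to its own non-core node. With all associations equal to $\beta$ and zero main effects,*

$$\sum_{\text{ports }g}w_g\ge cN,\qquad w_g=\frac1N\sum_{\text{core }r}(\mathbb E\,x_rx_g)^2.$$

**Lemma 3 (bridge).** *For every $\beta>0$ there is an Ising model on 14 nodes with zero main effects, associations bounded by $\beta$ in magnitude, degree at most three, and two nonadjacent terminal spins $a,b$ of degree two, with the following properties. Let $U$ list its 12 interior spins and its edge products, and put $V=U-\mathbb E[U\mid a,b]$ and $J=\mathbb E\,VV^\top$. Then:*

*(i) $a$ and $b$ are independent and uniform.*

*(ii) $\mathbb E[U\mid a,b]$ is affine in $(a,b)$.*

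*(iii) $J$ is invertible and $\tau=\mathbb E[ab\,V^\top J^{-1}V]\ne0$.*

Perturb the parameters attached to $U$ by a vector $\varphi$ and sum out the interior spins. Let $K(\varphi)$ be the coefficient of $ab$ in the logarithm of the resulting weight. By (i) and (ii), $K(0)=0$ and $\nabla K(0)=\mathbb E[ab\,U]=0$. Thus

$$K(\varphi)=\tfrac12\varphi^\top H\varphi+O(|\varphi|^3),\qquad H=\mathbb E[ab\,VV^\top].\tag{5}$$

Put $B=J^{-1}HJ^{-1}$, so that $\operatorname{tr}(BJ)=\tau$.

To define $\theta^*$, take two copies of the module, with spins $x$ and $x'$. For each port $g$, attach a bridge with terminals $x_g$ and $x'_g$. Choose $N$ of order $p$ so that this uses at most $p/2$ nodes. The remaining nodes are isolated and have main effect 1. Let $\alpha$ be the smallest association magnitude used.

By Lemma 3(i), $x$ and $x'$ are independent copies of the module. Each bridge has the law in Lemma 3, and the bridge interiors are independent given $(x,x')$.

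### Proof of Theorem 1

Set $\varepsilon=\eta\min(1,p/n)$, so that $n\varepsilon^2=\eta^2L$. We choose $\eta$ small and then $c_0\le\eta^2/40$ small. No other constant in this proof depends on these two choices. The hypothesis gives $\log p/c_0\le n\le p^2$, hence $\varepsilon\ge\eta/p$ and $n\varepsilon\to\infty$.

**Step 1. Typical data.** With probability tending to one,

$$\|\bar T-m^*\|_\infty\le\varepsilon,\qquad\sum_gn|\bar V_g|^2\le Cp,\qquad\sum_gw_g\,n\bar V_g^\top B\bar V_g=\tau\sum_gw_g+o(p).\tag{6}$$

The first bound follows from Hoeffding's inequality. For the others, note that the $V_g$ are bounded and centered, and that $\mathbb E\,V_gV_h^\top=0$ for $g\ne h$. The summands therefore have bounded variances. In the covariance of two different summands, only terms with four equal observation indices survive, giving $O(1/n)$. Each sum has variance $O(p+p^2/n)=o(p^2)$, and Chebyshev's inequality applies. From now on we fix data satisfying (6).

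**Step 2. Reduction to one extra edge.** For (a), let $\gamma=\gamma^*$ and $k=0$. For (b), let $\gamma$ be any structure with $k=|\gamma\triangle\gamma^*|\le c_0p/n$. Call a node *untouched* if it belongs to no pair in $\gamma\triangle\gamma^*$. We claim that some pair $e\notin\gamma$ of untouched nodes satisfies

$$M_{\gamma+e}\ge e^{n\varepsilon^2/8}M_\gamma.\tag{7}$$

By (4), this gives $\Pi(\gamma\mid\mathbf X)\le e^{\lambda-\eta^2L/8}\Pi(\gamma+e\mid\mathbf X)$. The map $\gamma\mapsto\gamma+e$ is at most $p^2$-to-one, so summing proves (a) and (b).

Suppose that (7) fails for every such pair. Let $\Pi_\gamma$ be the posterior of $\theta$ given $\gamma$.

**Step 3. The posterior reproduces the moments.** Take a pair $e\notin\gamma$ of untouched nodes. If $|\Xi_e(\theta)|>\varepsilon$, then by (2) an interval of values of $\theta_e$, of prior mass at least $c\varepsilon$, raises $\ell$ by at least $3n\varepsilon^2/8$. The failure of (7) therefore implies

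$$\Pi_\gamma(|\Xi_e|>\varepsilon)\le C\varepsilon^{-1}e^{-n\varepsilon^2/4}.$$

Now let $e$ be a coordinate of $\gamma$. If $\delta_e\ge0$ and $\Xi_e<-\varepsilon$, subtracting $\varepsilon$ from $\theta_e$ raises $\ell$ by at least $n\varepsilon^2/2$. By regularity, it lowers the prior density by at most a constant factor. Translation preserves volume, so this event has probability at most $Ce^{-n\varepsilon^2/2}$. The same holds with both signs reversed.

Together with (6), these bounds give an event $\mathcal G$ with $\Pi_\gamma(\mathcal G^c)\le p^{-5}$ on which

$$\begin{aligned}|m_e(\theta)-m_e^*|&\le2\varepsilon&&\text{for pairs }e\notin\gamma\text{ of untouched nodes},\\ \delta_e\,(m_e(\theta)-m_e^*)&\le2\varepsilon|\delta_e|&&\text{for coordinates }e\text{ of }\gamma.\end{aligned}\tag{8}$$

Choose two untouched isolated nodes $o,o'$. On $\mathcal G$ we have $m_om_{o'}\ge\tanh^2(1)-2\varepsilon\ge1/2$, so $|m_o|\ge1/2$. Applying (8) to the pair $\{i,o\}$ gives

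$$|m_i(\theta)|\le4\varepsilon\quad\text{for every untouched module node }i.\tag{9}$$

**Step 4. The association carried by a bridge.** A bridge is *intact* if its 14 nodes and the two module neighbors of its terminals are untouched. At most $2k$ bridges are not intact.

For an intact bridge, the marginal law of these 16 spins is an Ising model. It has the same parameters as $\theta$, except for the main effects of the two neighbors and an association between them. These three effective parameters vanish at $\theta^*$, and (8) and (9) control their moments.

Let $\zeta$ be the deviation of all these local parameters from their true values. The symmetrized Kullback–Leibler divergence of the two local models is $\zeta\cdot(m-m^*)$. Lemma 1 thus gives, on $\mathcal G$,

$$c\sum_e\Phi(\zeta_e)\le\zeta\cdot(m-m^*)\le4\varepsilon\|\zeta\|_1.$$

The dimension is fixed, so $|\zeta|\le C\varepsilon$. In particular, the bridge perturbation $\varphi_g$ is $O(\varepsilon)$, the law of the terminals is within $O(\varepsilon)$ of uniform, and $\operatorname{Cov}_\theta(V_g)=J+O(\varepsilon)$.

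Put $Y_g=\mathbb E_\theta V_g$ and $K_g=K(\varphi_g)$. Averaging the expansion $\mathbb E_\theta[V_g\mid a,b]=\operatorname{Cov}_*(V_g\mid a,b)\varphi_g+O(|\varphi_g|^2)$ yields $Y_g=J\varphi_g+O(\varepsilon|\varphi_g|)$. By (5),

$$K_g=\tfrac12Y_g^\top BY_g+O(\varepsilon|Y_g|^2)\quad\text{on }\mathcal G.\tag{10}$$

**Step 5. The bridge associations add up.** Fix an intact bridge and write $\xi=\bar V_g-Y_g$. By Lemma 3(ii), the $j$th component of $V_g$ equals a constant plus $v_j\cdot T$, where $v_j$ is supported on the bridge's nodes and edges. The derivative $\partial_j=v_j\cdot\nabla$ satisfies

$$\partial_j\ell=n\xi_j,\qquad\partial_j\xi_l=-\operatorname{Cov}_\theta(V_g)_{jl}.$$

Let $\chi$ be a fixed smooth function of those parameters, equal to one within distance $1/2$ of the truth and zero beyond distance one. Integration by parts under $\Pi_\gamma$ gives

$$n\,\mathbb E[\chi\xi]=O(1),\qquad n\,\mathbb E[\chi\xi\xi^\top]=\mathbb E[\chi\operatorname{Cov}_\theta(V_g)]+O(\mathbb E|\xi|).$$

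The error terms come from the derivatives of $\chi$ and of the log prior. On $\mathcal G$ we have $\chi=1$ and $\xi=O(\varepsilon)$. Off $\mathcal G$ the integrands are bounded, and $n\Pi_\gamma(\mathcal G^c)\le\varepsilon$. Hence

$$\mathbb E[Y_gY_g^\top;\mathcal G]=\bar V_g\bar V_g^\top+J/n+O(\varepsilon/n).$$

Substituting in (10), we obtain

$$\begin{aligned}\mathbb E[K_g;\mathcal G]&=\tfrac12\bar V_g^\top B\bar V_g+\frac{\tau}{2n}+O\big(\varepsilon(|\bar V_g|^2+1/n)\big),\\ \mathbb E[|K_g|;\mathcal G]&\le C(|\bar V_g|^2+1/n).\end{aligned}$$

Define $W=|\sum w_gK_g|$ and $\|K\|_1=\sum|K_g|$, with sums over intact bridges. Omitting the other bridges changes the sums of the right-hand sides by $O(k)=O(c_0p/n)$. By (6) and Lemma 2, for small $\eta$ and $c_0$,

$$\mathbb E[W;\mathcal G]\ge cp/n,\qquad\mathbb E[\|K\|_1;\mathcal G]\le Cp/n.$$

Consequently there are a constant $c_1>0$ and a point $\theta\in\mathcal G$ at which

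$$W\ge c_1(\|K\|_1+p/n).\tag{11}$$

**Step 6. The total would be visible in the correlations.** Let $P$ be the law of $(x,x')$ at this $\theta$, and let $Q$ be the product of its two marginals. Summing out the other nodes gives

$$h:=\log(P/Q)=F(x)+F'(x')+\sum_{g\text{ intact}}K_gx_gx'_g+R(x,x'),\qquad|R|\le Ck,$$

for some functions $F,F'$. To see the bound on $R$, delete the false edges and the edges of non-intact bridges. There are none in case (a), and at most $Ck$, with bounded associations, in case (b).

For real $h$ we have $(e^h-1)h\ge\Phi(h)/2$. By (8) and (9), $\operatorname{Cov}_P(x_g,x'_g)=O(\varepsilon)$ for intact $g$. Therefore

$$\tfrac12\mathbb E_Q\Phi(h)\le\mathbb E_Ph-\mathbb E_Qh\le C(\varepsilon\|K\|_1+k)\le C(\varepsilon W+k).\tag{12}$$

For a lower bound, define

$$S=\frac1N\sum_r(x_r-\mathbb E_Px_r)(x'_r-\mathbb E_Px'_r),$$

where $r$ runs over core nodes that are untouched in both modules. Then $|S|\le4$, and under $Q$ it is orthogonal to every function of $x$ alone or $x'$ alone. Again by (8) and (9),

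$$\mathbb E_Q[x_gx'_gS]=\frac1N\sum_r\operatorname{Cov}_P(x_g,x_r)\operatorname{Cov}_P(x'_g,x'_r)=w_g+O(\varepsilon+k/p).$$

Using (11), we conclude that $4\mathbb E_Q|h|\ge|\mathbb E_Q[hS]|\ge W/2-Ck$. Since $|h|\le\Phi(h)^{1/2}+\Phi(h)$, (12) yields

$$W\le C\big(\sqrt{\varepsilon W+k}+\varepsilon W+k\big).$$

As $k$ is an integer, $\sqrt k\le k$, and it follows that $W\le C(\varepsilon+k)\le C(\eta+c_0)p/n$. For small $\eta$ and $c_0$ this contradicts (11). This proves (7), and hence (a) and (b).

**Step 7. Maximum likelihood.** Suppose that no added edge raises the supremum of $\ell$ over $\gamma^*$ by $n\varepsilon^2/8$. Choose $\theta$ supported on the coordinates of $\gamma^*$ with $\ell(\theta)$ within $1/n$ of that supremum. By (2), $|\Xi_e|\le\sqrt2/n$ on these coordinates and $|\Xi_e|\le\varepsilon$ elsewhere.

Thus (8)–(10) hold at $\theta$, with $Y_g=\bar V_g+O(1/n)$. Now (6) gives (11) directly, and Step 6 gives a contradiction. Since $n\varepsilon^2/8>\lambda$, part (c) follows. ∎

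### Proof of the Corollary

Replace two isolated nodes by a separate edge $e$ with zero main effects and a small association $\alpha'$. The preceding proof and its constants are unaffected. Here $L=n$, so Theorem 1 handles $\lambda\le c_0n/2$.

The ratio $M_{\gamma^*}/M_{\gamma^*-e}$ involves only this two-node component. Its numerator is at most the maximized likelihood, which is $e^{O_P(1)}$ times the likelihood at the truth. Its denominator is at least $cn^{-2}$ times the likelihood at zero. The log ratio is therefore at most $n\alpha'^2+o_P(n)$. If $\alpha'^2<c_0/4$ and $\lambda>c_0n/2$, the posterior odds of $\gamma^*$ against $\gamma^*-e$ tend to zero. ∎

## Sample Sizes That Suffice

We now prove Theorem 2. Fix $0<\eta<\min(\alpha,1)$, and in case (b) require also that $(d-1)\tanh(\beta+\eta)<1$. In both cases $n\ge Cp\log p$ for large $p$.

### Structures With Missing Edges

With probability tending to one, $\|\bar T-m^*\|_\infty\le\varepsilon_0=3\sqrt{\log p/n}$. Let $N(\theta)$ count the coordinates with $|\delta_e|>\eta$. Applying Lemma 1 to $\gamma\cup\gamma^*$ gives, throughout the support of the prior,

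$$\ell(\theta)-\ell(\theta^*)\le n\sum_e\big(\varepsilon_0|\delta_e|-c\,\Phi(\delta_e)\big)\le Cp\log p-c'nN(\theta).$$

Every missing edge counts toward $N(\theta)$, so $\Pi(\gamma)/\Pi(\gamma^*)\le e^{\lambda N(\theta)}$. There are at most $(p+1)^{\Delta p}$ structures. Integrating over $\|\delta\|_\infty\le1/n$ gives $M_{\gamma^*}\ge e^{\ell(\theta^*)-Cp\log n}$. For $\lambda\le c'n/2$ it follows that

$$\Pi(N(\theta)\ge1\mid\mathbf X)\le e^{Cp\log n-c'n/2}\to0.\tag{13}$$

Only supergraphs of $\gamma^*$ with $\|\delta\|_\infty\le\eta$ remain.

### Structures With Extra Edges

Let $\nu$ be the posterior given $\gamma^*$, conditioned on the cube $\|\delta\|_\infty\le\eta$. For $e\notin\gamma^*$, define the predictive residual

$$b_e=\bar T_e-\mathbb E_\nu m_e(\theta).$$

Take an admissible set $F$ of extra edges with associations $\psi\in[-\eta,\eta]^F$. Let $M(\psi)$ be the integral of likelihood times prior over the cube in the coordinates of $\gamma^*$. By Lemma 1 and regularity, the integrand multiplied by $e^{cn|\psi|^2}$ is jointly log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), and $\nabla\log M(0)=nb_F$. Hence

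$$\log\frac{M(\psi)}{M(0)}\le n\,b_F\cdot\psi-cn|\psi|^2\le Cn|F|\,\|b\|_\infty^2.$$

The remaining posterior mass outside $\gamma^*$ is thus at most

$$\big(1+e^{Cn\|b\|_\infty^2-\lambda}\big)^{p^2}-1.$$

It suffices to prove that, with probability tending to one,

$$n\|b\|_\infty^2\le C\log p+o_P(\lambda).\tag{14}$$

### The Predictive Residuals

Let $G$ be the set of coordinates of $\gamma^*$, so $|G|\le Cp$. Put

$$I=\operatorname{Cov}_*(T_G),\qquad c_e=\operatorname{Cov}_*(T_G,T_e),\qquad\hat\delta=I^{-1}(\bar T_G-m_G^*).$$

Lemma 1 gives $\|I^{-1}\|\le C$. Each coordinate of $\hat\delta$, and each $\bar T_e-m_e^*-c_e\cdot\hat\delta$, is a mean of independent centered variables with variance $O(1)$ and magnitude $O(\sqrt p)$. By Bernstein's inequality, with probability tending to one,

$$\|\hat\delta\|_\infty+\max_e|\bar T_e-m_e^*-c_e\cdot\hat\delta|\le C\sqrt{\log p/n}.\tag{15}$$

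We control the nonlinear terms by a continuity argument. For $0<s\le1$, put $n_s=n/s^2$ and let $\nu_s$ have density proportional to

$$\exp\big(n_s[\delta\cdot(m_G^*+sI\hat\delta)-\log Z(\theta)]\big)\prod_{e\in G}\pi_e(\theta_e)$$

on the cube. Then $\nu_1=\nu$, and $\nu_s$ concentrates at $\theta^*$ as $s\to0$. Each $\nu_s$ is $cn_s$-strongly log-concave. Writing $\bar\delta$ for its mean of $\delta$, every $v\cdot(\delta-\bar\delta)$ is therefore sub-Gaussian with variance proxy $C|v|^2/n_s$ (Ledoux, 2001). Define

$$\delta'=\bar\delta-s\hat\delta,\qquad\varrho(s)=(\delta'^\top I\delta')^{1/2},\qquad R_e=\mathbb E_{\nu_s}[m_e(\theta)-m_e^*-c_e\cdot\delta].$$

The function $\varrho$ is continuous and tends to zero as $s\to0$.

Suppose that $\varrho(s)\le p^{-1/2}$. Then $\|\bar\delta\|_\infty\le\eta/2$ by (15). The log marginal density of each $\delta_e$ is $Cn_s$-Lipschitz, so the sub-Gaussian bound shows that this density is at most $Cn_se^{-cn_s}=O(1)$ at $\pm\eta$. Integrating the gradient of the joint density over the cube now gives $\mathbb E_{\nu_s}m_G=m_G^*+sI\hat\delta+O(1/n)$ in every coordinate. Equivalently, $I\delta'=-R_G+O(1/n)$, so

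$$\varrho\le|I^{-1/2}R_G|+C\sqrt p/n.\tag{16}$$

In each of the two cases below we find a quantity $\omega$, independent of $s$, and a constant $C_0\ge1$ such that

$$\varrho\le p^{-1/2}\quad\Longrightarrow\quad\varrho+\max_e|R_e|\le C_0(\omega+\sqrt p\,\varrho^2).\tag{17}$$

If $4C_0^2\sqrt p\,\omega<1$, then (17) prevents $\varrho$ from reaching the value $1/(2C_0\sqrt p)$. By continuity it stays below that value, and so $\varrho+\max_e|R_e|\le C\omega$ at $s=1$. Moreover,

$$b_e=(\bar T_e-m_e^*-c_e\cdot\hat\delta)-c_e\cdot\delta'-R_e,$$

and $|c_e\cdot\delta'|\le\varrho$ by Cauchy–Schwarz. We obtain

$$\|b\|_\infty\le C\big(\sqrt{\log p/n}+\omega\big).\tag{18}$$

**The General Case.** Write $f_v(x)=v\cdot(T_G(x)-m_G^*)$ and $\Lambda(z)=e^z-1-z$. Let $\|\cdot\|_2$ be the norm in $L^2(\nu_s\otimes P_{\theta^*})$. With $\Lambda_0=\mathbb E_*\Lambda(f_\delta)\ge0$, the nonlinear part of the density ratio is

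$$r_\delta=\frac{P_\theta}{P_{\theta^*}}-1-f_\delta=\frac{\Lambda(f_\delta)-\Lambda_0(1+f_\delta)}{1+\Lambda_0}.$$

Put $r=\mathbb E_{\nu_s}r_\delta$. Then $\mathbb E_*r=0$ and $R_e=\mathbb E_*[rT_e]$. By Bessel's inequality and Cauchy–Schwarz, both $|I^{-1/2}R_G|$ and $|R_e|$ are at most

$$\|r\|_2\le\|\Lambda(f_\delta)\|_2\,(2+\|f_\delta\|_2).$$

Split $f_\delta=sf_{\hat\delta}+f_{\delta-\bar\delta}+f_{\delta'}$. Since $\Lambda$ is convex and $\Lambda(0)=0$,

$$\Lambda(f_\delta)\le\Lambda(3f_{\hat\delta})+\Lambda(3f_{\delta-\bar\delta})+\Lambda(3f_{\delta'}).$$

We bound these terms using $\Lambda(z)\le z^2e^{|z|}$.

For fixed $x$, $f_{\hat\delta}(x)$ is a mean of $n$ independent centered variables whose variances and magnitudes are $O(p)$. Bernstein's moment generating function bound gives $\mathbb E\exp(\sqrt{n/p}\,|f_{\hat\delta}(x)|)\le C$. Hence $\|\Lambda(3f_{\hat\delta})\|_2=O_P(p/n)$ and $\|f_{\hat\delta}\|_2=o_P(1)$.

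For fixed $x$, $f_{\delta-\bar\delta}(x)$ is sub-Gaussian with variance proxy $Cp/n$. Hence $\|\Lambda(3f_{\delta-\bar\delta})\|_2\le Cp/n$.

Finally, $\|f_{\delta'}\|_2=\varrho$ and $\|f_{\delta'}\|_\infty\le C\sqrt p\,\varrho\le C$. Hence $\|\Lambda(3f_{\delta'})\|_2\le C\sqrt p\,\varrho^2$.

These bounds also give $\|f_\delta\|_2\le C$ with probability tending to one. With (16), they prove (17) for

$$\omega=p/n+\|\Lambda(3f_{\hat\delta})\|_2=O_P(p/n).$$

Under condition (a), $\sqrt p\,\omega=o_P(1)$ and $n\omega^2=o_P(\lambda)$. Thus (18) gives (14).

**The Uniqueness Case.** Here the nonlinear terms obey a stronger bound.

**Lemma 4.** *If $(d-1)\tanh(\beta+\eta)<1$ and $\delta$ is supported on $G$ with $\|\delta\|_\infty\le\eta$, then every node or pair $e$ satisfies*

$$|m_e(\theta^*+\delta)-m_e^*-c_e\cdot\delta|\le C\|\delta\|_\infty^2.$$

By (15) and sub-Gaussianity, $\mathbb E_{\nu_s}\|\delta\|_\infty^2\le C(\log p/n+\varrho^2)$. Lemma 4 and (16) give (17) with $\omega=\sqrt p\,\log p/n$. Under condition (b), $\sqrt p\,\omega$ is as small as required and $n\omega^2\le\log p$. Again (18) gives (14), which completes the proof of Theorem 2. ∎

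## Discussion

Beyond the uniqueness threshold, the exact posterior can need exponentially more observations than a nodewise pseudolikelihood method. Agreement with the exact posterior is therefore not, by itself, a guarantee of good structure selection in large networks.

The results also give a statistical reason for the screen-then-explore design of Marsman et al. (2022), which was motivated by computation. Once $n\ge Cp\log p$, (13) shows that the exact posterior under (3) keeps all true edges, provided $\lambda\le cn$. Its remaining errors are false inclusions, which a consistent nodewise screen removes in advance. We have not analyzed their particular EM screen.

Our results have three limitations. First, the lower bound is a worst-case statement. The bridge relies on an exact cancellation and its constant $\tau$ is very small, so the theorem does not predict failure in a typical network of twenty symptoms.

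Second, we used a point-mass spike. A normal spike of variance at most $(np^2)^{-2}$ changes each marginal likelihood by only a bounded factor, because $\ell$ is $2n$-Lipschitz in the $\ell_1$ norm. The consistency and inconsistency conclusions carry over to that case. They do not cover the spike variance of order $1/n$ used by Marsman et al.

Third, we do not know whether the bound $p\log p$ below the threshold is sharp, or what happens exactly at the threshold.

## Appendix A
## Curvature and Smoothness of the Likelihood

**Proof of Lemma 1.** Put $\zeta=\theta'-\theta$. The natural parameter of $x_i$ given the other spins is bounded under $\theta$, and it changes by $\zeta_i+\sum_j\zeta_{ij}x_j$ under $\theta'$. For some configuration of the neighbors, this change has magnitude $|\zeta_i|+\sum_j|\zeta_{ij}|$. That configuration has $P_\theta$-probability at least $c$. The expected conditional divergence at node $i$ is therefore at least

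$$c\,\Phi\Big(|\zeta_i|+\sum_j|\zeta_{ij}|\Big)\ge c\Big(\Phi(\zeta_i)+\sum_j\Phi(\zeta_{ij})\Big).$$

For an independent set of nodes, both conditional laws given its complement are products. By the chain rule, the total divergence is at least the sum of the conditional divergences over that set. Averaging over a partition into $D+1$ independent sets proves the first claim. Letting $\theta'\to\theta$ proves the second. ∎

**Proof of Lemma 4.** We use the self-avoiding walk representation (Weitz, 2006; see Zhang, Liang, & Bai, 2011, for general two-state systems). The marginal of a spin, possibly given other spins, equals the root marginal of an Ising model on a finite tree. The tree inherits its parameters from the graph, and some leaves are fixed to $\pm1$ by a rule that does not depend on the parameters. The root has at most $d$ children, and other nodes have at most $d-1$.

The half log-odds on this tree satisfy

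$$h_v=\theta_v+\sum_{w\text{ child of }v}F(\theta_{vw},h_w),\qquad F(\sigma,h)=\operatorname{artanh}(\tanh\sigma\tanh h),$$

with $\tanh h_w=\pm1$ at fixed leaves. For $|\sigma|\le\beta+\eta$, the first and second derivatives of $F$ are bounded and $|\partial_hF|\le\tanh(\beta+\eta)$.

Differentiate along the segment from $\theta^*$ to $\theta^*+\delta$, and put $q=(d-1)\tanh(\beta+\eta)<1$. At non-root nodes, $|h_v'|\le C\|\delta\|_\infty+q\max_w|h_w'|$, so induction gives $|h_v'|\le C\|\delta\|_\infty$. Then $|h_v''|\le C\|\delta\|_\infty^2+q\max_w|h_w''|$, so $|h_v''|\le C\|\delta\|_\infty^2$. The root costs only another constant factor.

The same derivative bounds follow for $P_\theta(x_i)$, for $P_\theta(x_j\mid x_i)$, and for their product. Taylor's theorem completes the proof. ∎

## Appendix B
## Construction of the Module

The proof of Lemma 2 uses two known facts.

First, bond percolation with a fixed retention probability above $1/(d-1)$ on a random $d$-regular graph has a component of linear size with probability tending to one (Goerdt, 2001; see also Alon, Benjamini, & Stacey, 2004).

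Second, with associations $\beta>0$ and zero main effects, $\mathbb E\,x_ix_j$ is at least the probability that $i$ and $j$ are connected in bond percolation with parameter $\tanh\beta$. This follows from the random-cluster representation and its comparison with Bernoulli percolation (Grimmett, 2006, Chapters 1 and 3).

Choose $q>0$ with $(1-q)(d-1)\tanh\beta>1$. By the first fact there is a $d$-regular graph on $N$ nodes for which percolation with parameter $(1-q)\tanh\beta$ has a component of at least $cN$ nodes with probability at least $1/2$. These $N$ nodes form the core.

Realize this percolation by marking each edge with probability $q$ and opening each unmarked edge with probability $\tanh\beta$. Consider the pairs $(r,e)$ for which an open path joins node $r$ to an endpoint of edge $e$. Their expected number is at least $cN^2$. The defining event does not depend on the state of $e$, so the expected number with $e$ marked is at least $qcN^2$. Fix a marking whose conditional expectation is at least this large.

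Subdivide each marked edge once, and attach a port to the new midpoint. The resulting graph has the stated size and degrees. A port is two edges from either endpoint of its marked edge, so the second fact gives

$$\sum_{r,g}\mathbb E\,x_rx_g\ge qcN^2\tanh^2\beta.$$

This sum has at most $dN^2/2$ terms. Cauchy–Schwarz yields $\sum_gw_g\ge c'N$. ∎

## Appendix C
## Construction of the Bridge

We prove Lemma 3, using the same symbol for a node and its spin. The left half has nodes $a,y,z,z_1,z_2,u_1,u_2$ and the following associations.

| Edges | Association |
|---|---|
| $ay$ | $t'$ |
| $az$ | $-t$ |
| $yu_i,\ zz_i,\ z_iu_i$ for $i=1,2$ | $t$ |

The right half is a mirror image, with $b,v_1,v_2$ corresponding to $a,u_1,u_2$. The halves are joined by the edges $u_1v_1$ and $u_2v_2$, with association $t$. The graph has degree at most three and no triangles.

Take $t>0$ small, and define $\tilde t$ and $t'$ by

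$$\tanh\tilde t=\tanh^2t,\qquad\tanh t'\,\tanh2t=\tanh t\,\tanh2\tilde t.\tag{19}$$

Then $t'=t^2+O(t^4)$.

**Properties (i) and (ii).** Summing out $y,z,z_1,z_2$ gives a weight proportional to

$$\cosh\big(t'a+t(u_1+u_2)\big)\cosh\big(-ta+\tilde t(u_1+u_2)\big).$$

This does not depend on $a$ if $u_1\ne u_2$. If $u_1=u_2$, it is proportional to

$$(1+au_1\tanh t'\tanh2t)(1-au_1\tanh t\tanh2\tilde t),$$

which does not depend on $a$ by (19).

Write $\mathcal M=(u_1,u_2,v_1,v_2)$. We have shown that $a$ is uniform and independent of $\mathcal M$ and the right half jointly. The mirror statement holds for $b$. This proves (i).

Call a function *one-sided* if it depends only on $\mathcal M$ and one half. The conditional mean of such a function $F$ given $(a,b)$ depends on only one terminal, and $\mathbb E[abF]=0$. Every component of $U$ is one-sided, which proves (ii). The matrix $J$ is invertible because distinct monomials are linearly independent.

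**Reduction of $\tau$.** Let $\mathcal S$ be the span of the constant, all spins, and all edge products, with inner product $\langle f,g\rangle=\mathbb E[fg]$. The components of $V$ span the orthogonal complement of $\{1,a,b\}$ in $\mathcal S$. Hence

$$\tau=\mathbb E\Big[ab\sum_jf_j^2\Big]$$

for any orthonormal basis $(f_j)$ of $\mathcal S$. One-sided basis functions contribute nothing.

By global spin-flip symmetry, the odd and even parts of $\mathcal S$ are orthogonal. The conditional mean of a left spin given $\mathcal M$ is an odd function of $(u_1,u_2)$, and hence linear. The odd part therefore splits orthogonally into the span of $\mathcal M$, the conditionally centered left spins, and the conditionally centered right spins. All of these are one-sided.

For the even part, let $\mathcal S_0=\operatorname{span}(1,u_1v_1,u_2v_2)$, whose elements are one-sided. Let a tilde denote the residual after projection on $\mathcal S_0$. Let $\mathcal L$ be the span of $\tilde T_e$ over the eight left edges, and let $\mathcal R$ be its mirror image. Write $D$ and $D'$ for the residuals of $u_1u_2$ and $v_1v_2$.

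Every even function of $(u_1,u_2)$ is affine in $u_1u_2$. Thus $\mathbb E[f\mid\mathcal M]=\langle f,D\rangle D/\|D\|^2$ for $f\in\mathcal L$. The halves are independent given $\mathcal M$, so

$$\langle f,g\rangle=\frac{\langle f,D\rangle\langle g,D'\rangle\langle D,D'\rangle}{\|D\|^4},\qquad f\in\mathcal L,\ g\in\mathcal R.\tag{20}$$

Let $f_0$ be the normalized projection of $D$ on $\mathcal L$, which we show below to be nonzero. Let $g_0$ be its mirror image, and put $\rho=\langle f_0,g_0\rangle$. Linear independence gives $|\rho|<1$.

Complete $f_0$ and $g_0$ to orthonormal bases of $\mathcal L$ and $\mathcal R$. By (20), every other basis element is orthogonal to the opposite space, and it is one-sided. The plane spanned by $f_0,g_0$ contributes $(f_0^2+g_0^2-2\rho f_0g_0)/(1-\rho^2)$ to $\sum_jf_j^2$.

The function $\mathbb E[af_0\mid\mathcal M]$ is odd and depends only on $(u_1,u_2)$. It is also invariant under exchanging the indices 1 and 2, so it equals $\kappa(u_1+u_2)$ for some $\kappa$. We conclude that

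$$\tau=-\frac{2\rho}{1-\rho^2}\,\kappa^2\,\mathbb E[(u_1+u_2)(v_1+v_2)].\tag{21}$$

**The factors are nonzero.** Expand the density as a multiple of $\prod_e(1+T_e\tanh\theta_e)$. The mean of a monomial is then $O(t^j)$ if at least $j$ edge products are needed to express it. Direct inspection gives

$$\mathbb E[(u_1+u_2)(v_1+v_2)]=2t+O(t^2),$$

$$\operatorname{Cov}(u_1u_2,v_1v_2)=t^2+O(t^3),\qquad\operatorname{Cov}(u_1u_2,u_iv_i)=O(t^3).$$

In particular, $\langle D,D'\rangle=t^2+O(t^3)$.

Since there are no triangles, the Gram matrix $\Gamma$ of the left $\tilde T_e$ equals $\mathrm{Id}+O(t^2)$. Define $h_e=\langle\tilde T_e,D\rangle$. The only path of length at most three from $u_1$ to $u_2$ is $u_1yu_2$, so

$$h=t(1_{yu_1}+1_{yu_2})+O(t^3).$$

Thus the projection of $D$ on $\mathcal L$ is nonzero, and (20) gives $\rho\ne0$.

Finally, put $k_e=\langle\tilde T_e,au_1\rangle$. As $au_1$ is orthogonal to $\mathcal S_0$, we have $k_e=\mathbb E[au_1T_e]$. Every $k_e$ is $O(t)$, while

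$$k_{yu_1}=\mathbb E[ay]=t^2+O(t^3),\qquad k_{yu_2}=\mathbb E[ayu_1u_2]=O(t^3).$$

The inner product of $au_1$ with the projection of $D$ on $\mathcal L$ is therefore

$$k^\top\Gamma^{-1}h=t^3+O(t^4).$$

Hence $\mathbb E[au_1f_0]\ne0$, and so $\kappa\ne0$. By (21), $\tau\ne0$ for all sufficiently small $t>0$. Choosing such a $t$ with $t,t'\le\beta$ completes the proof. ∎
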